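# Connected Components and a Characterization of Rewritable Disjunctive Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite set of rules is a finite unification set (*fus*) if every union of conjunctive queries (UCQ), possibly using predicates absent from the rules, has a finite and complete UCQ-rewriting. Matos Alfonso and Stamou showed that rules with disconnected disjunction form a *fus* when they are all connected linear or all connected domain restricted. We replace this sufficient condition by a characterization: a finite set of equality-free disjunctive existential rules is a *fus* exactly when it is logically equivalent to a finite disjunction of *fus* of existential rules. In particular, disconnected disjunction is necessary up to equivalence, and without it some UCQ is coNP-hard in data complexity. It is also sufficient for *connected sticky* rules, a class containing the two classes above and the sticky rules. Finally, the *fus* property is 2ExpTime-complete for constant-free frontier-guarded disjunctive rules, and undecidable for disjunctive rules that are both connected linear and connected domain restricted.

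## 1 Introduction

Query rewriting compiles a query and a set of rules into a union of conjunctive queries (UCQ) that can be evaluated on the data alone. Rule sets for which this is possible for every UCQ are called *finite unification sets* (*fus*) [2]. Many classes of existential rules have this property, but few keep it once rule heads contain disjunction.

Matos Alfonso and Stamou [1] introduced connected domain restricted (*cdr*) and connected linear (*clr*) rules. Their main result [1, Theorem 12] is that a set of *cdr* rules, or a set of *clr* rules, is a *fus* if its disjunctive rules have *disconnected disjunction*. This means that no connected component of a body shares variables with two disjuncts of the head.

We determine which sets of disjunctive rules are *fus*. Throughout, rule sets are finite and equality-free, and queries may use predicates that do not occur in the rules. Our results are the following.

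1. **A characterization (Theorem 9).** A rule set without negative constraints is a *fus* iff it is logically equivalent to a finite disjunction of *fus* of existential rules over the same vocabulary. The same holds when constraints are allowed on both sides. Nothing is assumed about the shape of the rules.
2. **Disconnected disjunction is necessary (Theorem 6).** We define a syntactic operation, *splitting*, that gives any disjunctive rule disconnected disjunction. If splitting changes the models of a rule set, then the set is not a *fus* and some UCQ is coNP-hard in data complexity.
3. **An exact criterion for a larger class (Theorems 3 and 7).** *Connected sticky* sets include the *cdr*, *clr* and sticky sets. Such a set is a *fus* iff splitting preserves its models. The theorem of [1] is a special case of one direction.
4. **Recognition (Theorems 12 and 13).** The *fus* property is 2ExpTime-complete for constant-free frontier-guarded disjunctive rules. It is undecidable for disjunctive rules that are both *cdr* and *clr*.

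**Related Work.** Before [1], disjunctive rules with an empty frontier were known to preserve the *fus* property when added to a *fus* of existential rules [3]. On the negative side, Morak [5] showed that sticky rules with disjunction have undecidable query entailment. The closest negative result is by Leclère, Mugnier and Pérution-Kihli [4], who construct a non-rewritable conjunctive query for a single "truly disjunctive" nonrecursive rule. We borrow their idea of linking copies of the disjuncts by a fresh predicate. Theorem 6 applies to arbitrary rule sets and produces a UCQ, which cannot be avoided in this generality (Section 5).

Lutz and Wolter [6] and Hernich et al. [7] derive coNP-hardness from the absence of universal models, for ontologies invariant under disjoint unions. Rules with disconnected disjunction need not have this invariance, and they can be rewritable without having universal models. The links between products, powers and disjunctions of Horn sentences used in Lemma 5 are classical [8, Chapter 6]. The additional work in Theorem 9 is to make each Horn disjunct rewritable.

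Connected sticky rules combine the components of [1] with the marking procedure of Calì, Gottlob and Pieris [9]. Other common extensions of rewritable non-disjunctive classes appear in [9, 10], and we make no comparison with them. Barceló et al. [12] decide rewritability of one query under non-disjunctive frontier-guarded rules. We use their theorem as a subroutine.

**Paper Structure.** Section 2 fixes notation and basic tools. Section 3 treats rewritability: Subsection 3.1 introduces connected sticky rules, Subsection 3.2 studies splitting, and Subsection 3.3 proves the characterization. Section 4 treats the recognition problem. Section 5 discusses the assumptions, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Formulas and Connected Components

We use first-order logic without equality or function symbols. Constants and nullary predicates are allowed. A finite set of atoms is read as a conjunction, and $[F_1,\dots,F_m]$ denotes a disjunction. The empty conjunction is $\top$ and the empty disjunction is $\bot$. The *connected components* of a set of atoms are the classes of the equivalence relation generated by sharing a variable.

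A *conjunctive query* (CQ) is a finite set of atoms whose variables are existentially quantified, and so is a set of *facts* $D$. A UCQ is a finite disjunction of CQs. We rename variables apart when conjoining CQs or sets of facts. A *match* of a set of atoms in a structure is an assignment that makes all its atoms true. A possibly infinite set of atoms is also regarded as a structure, whose elements are its variables and all constants.

In a direct product $M_1\times M_2$, an existentially quantified conjunction of atoms holds at an assignment $(g_1,g_2)$ iff it holds at $g_1$ in $M_1$ and at $g_2$ in $M_2$.

### 2.2 Disjunctive Existential Rules and Rewritings

A *rule* has the form $B\to[H_1,\dots,H_m]$, where $B$ and the $H_i$ are finite sets of atoms. The body $B$ may be empty. Its variables are universally quantified, and the other variables are existential. The *frontier* consists of the body variables that occur in the head.

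A rule is a *constraint* if $m=0$, an *existential rule* if $m=1$, and *disjunctive* if $m\ge2$. The corresponding parts of a rule set $\mathcal R$ are $\mathcal R^\bot$, $\mathcal R^\exists$ and $\mathcal R^\vee$. A set without disjunctive rules is *Horn*. The models of a Horn set are closed under direct products.

For a Horn set $\mathcal T$, the *chase* of $D$ is obtained by applying the rules of $\mathcal T^\exists$ exhaustively, with new variables for the existential ones. It is a model of $\mathcal T^\exists,D$ that maps homomorphically into every such model [2]. If $\mathcal T,D$ is consistent, the chase also satisfies the constraints. In that case $\mathcal T,D$ and $\mathcal T^\exists,D$ entail the same UCQs, namely those true in the chase.

A UCQ $Q$ is *rewritable* with respect to $\mathcal R$ if there is a UCQ $Q'$ such that, for all $D$,
$$\mathcal R,D\models Q\quad\text{iff}\quad D\models Q'.$$
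The set $\mathcal R$ is a *fus* if every UCQ is rewritable.

Two changes to $D$ do not affect whether $\mathcal R,D\models Q$. We may delete atoms whose predicates occur in neither $\mathcal R$ nor $Q$, since such predicates can be interpreted as full relations. We may also exchange variables one-to-one with constants that occur in neither.

**Lemma 1.** *$Q$ is rewritable with respect to $\mathcal R$ iff there is a number $N$ such that, whenever $\mathcal R,D\models Q$, some $D_0\subseteq D$ with at most $N$ atoms satisfies $\mathcal R,D_0\models Q$.*

*Proof.* Given a rewriting, let $D_0$ be the image in $D$ of one of its CQs. Given $N$, take all CQs with at most $N$ atoms, over the predicates and constants of $\mathcal R$ and $Q$, that entail $Q$ together with $\mathcal R$. There are finitely many up to renaming. By the preceding remarks, their disjunction is a rewriting. ∎

We call $D_0$ a *witness*. Below, "bounded" always means bounded independently of $D$.

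**Lemma 2.** *(a) A fus remains a fus after adding finitely many constraints and rules of the form $\top\to F$. (b) A rule set equivalent to a finite disjunction of fus is a fus.*

*Proof.* (a) Adding $q\to\bot$ amounts to adding the disjunct $q$ to the query. Adding $\top\to F$ amounts to adding $F$ to the facts, and we intersect the resulting witness with $D$. (b) Take the union of one witness for each member of the disjunction. ∎

## 3 Rewritability

We first enlarge the two existential fragments of [1]. We then identify the condition that disjunction must satisfy, and use it to characterize all *fus*.

### 3.1 Connected Sticky Rules

For a rule with body $B$ and a head atom $h$, let $B_h$ be the union of the components of $B$ that share a variable with $h$. In this notation, a rule is *cdr* if each head atom $h$ contains all variables of $B_h$. It is *clr* if each $B_h$ has at most one atom.

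**Definition 1 (Connected sticky set).** Let $\mathcal T$ be a set of existential rules. A *position* is a predicate together with an argument index. Marked positions, lost variables and branching predicates are the least collections satisfying the following conditions for all $B\to H$ in $\mathcal T$ and all $h\in H$.

- A variable of $B_h$ is *lost in $h$* if all its occurrences in $h$, possibly none, are at marked positions.
- Every position at which a variable lost in $h$ occurs in $B$ is *marked*.
- The predicate of $h$ is *branching* if $B_h$ has at least two atoms or contains a branching predicate.

A variable is *private* in a set of atoms if it occurs in exactly one atom, only at marked positions, and only once if that atom has a branching predicate. The set $\mathcal T$ is *connected sticky* if every lost variable is private in the body of its rule.

This condition can be checked in polynomial time and is inherited by subsets. A *cdr* set satisfies it because no variable is lost. A *clr* set satisfies it because no predicate is branching and each $B_h$ has at most one atom. For sticky sets, as defined in [1, Section 3.2], induction shows that every lost variable is marked by the sticky marking procedure, so it occurs only once in its body.

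**Example 1.** Consider the recursive rule
$$\mathit{teaches}(X,Y),\mathit{prof}(X),\mathit{student}(Z)\to\mathit{advises}(X,V),\mathit{tutors}(V,Z),\mathit{student}(V).$$
Only $Y$ is lost, so the rule is connected sticky. It is not *cdr*, *clr* or sticky.

**Theorem 3.** *A connected sticky set of existential rules is a fus.*

*Proof.* Let $\mathcal T$ be such a set and $Q$ a UCQ. Let $k$ bound the number of variables in each CQ of $Q$ and in each rule body. Let $\mathcal G$ consist of the CQs over the predicates and constants of $\mathcal T$ and $Q$ that have at most $k$ non-private variables. If two atoms of a CQ differ only in the names of their private variables, deleting one preserves equivalence. Hence $\mathcal G$ has finitely many equivalence classes. Write $\mathcal G(I)$ for the members of $\mathcal G$ that have a match in $I$.

We claim that if $I'$ results from $I$ by one rule application, then $\mathcal T,\mathcal G(I)$ entails every member of $\mathcal G(I')$. This suffices. If $\mathcal T,D\models Q$, then $Q$ holds after finitely many applications, so $\mathcal T,\mathcal G(D)\models Q$. Fix representatives of the classes of $\mathcal G$. Taking one image in $D$ of each representative that belongs to $\mathcal G(D)$ gives a bounded witness.

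We prove the claim by a piece-based rewriting step [11]. Let $I'=I\cup\pi(H)$, where $\pi$ matches the body of $B\to H$ in $I$ and sends the existential variables to distinct new variables. Let $g$ match $U\in\mathcal G$ in $I'$, where $U$ shares no variable with the rule. Put $U'=\{a\in U: g(a)\notin I\}$. For each $a\in U'$, choose $h_a\in H$ with $g(a)=\pi(h_a)$.

Consider the equivalence relation on terms generated by pairing corresponding arguments of $a$ and $h_a$, for all $a\in U'$. The map $g\cup\pi$ is constant on each class. So a class has at most one constant. Moreover, a class containing an existential variable contains no constant, no other rule variable, and no variable of $U\setminus U'$. Let $\theta$ send each class to a representative, choosing the constant if there is one. Put
$$B'=\bigcup_{a\in U'}B_{h_a},\qquad V=\big((U\setminus U')\cup B'\big)\theta,\qquad W=B\setminus B'.$$

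Both $V$ and $W$ have matches in $I$. Together with $\mathcal T$ they entail $U$. Indeed, $B'$ and $W$ share no variable, so matches of $V$ and $W$ in a model of $\mathcal T$ combine into a match of $B$, which extends to $H$. Every body variable of an atom $h_a$ lies in $B'$. By the property of classes with existential variables, we obtain a match of $U\theta$.

Clearly $W\in\mathcal G$, so it remains to show $V\in\mathcal G$. Let $K$ be a class whose representative occurs in $V$ and which contains no constant and no non-private variable of $U$. It suffices to show that its representative is private in $V$.

If $K$ contains a variable of $U\setminus U'$, that variable is private and so does not occur in $U'$. Then $K$ is a singleton, and the variable stays private.

Otherwise $K$ contains a variable of $B'$, and all its rule variables lie in $B'$. Let $X$ be one of them, occurring in $B_{h_a}$. If $X$ occurred at an unmarked position of $h_a$, the corresponding argument of $a$ would be a constant or a non-private variable in $K$. Thus $X$ is lost in $h_a$, and hence private in $B$. If $X$ is the only rule variable of $K$, we are done.

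Suppose that distinct rule variables $X,X'\in K$ are paired with the same variable $Y$ of $U$. As $Y$ is private, it occurs at least twice in a single atom $a$, whose predicate is therefore not branching. So $B_{h_a}$ is one atom with a non-branching predicate, and it contains $X$ and $X'$. Any two rule variables of $K$ are joined by a chain of such pairs, and each occurs in only one body atom. Hence they all occur in the same non-branching atom, at marked positions. The representative is again private. ∎

### 3.2 Splitting Disjunctive Rules

Following [1], a disjunctive rule is a *DDER* if it has disconnected disjunction, that is, if each component of its body shares variables with at most one disjunct.

**Definition 2 (Splitting).** Let $r=B\to[H_1,\dots,H_m]$ be disjunctive. Its *projections* are the existential rules $B\to H_i$. Take $m$ copies of $r$ with disjoint variables, indicated by superscripts, and put
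$$\mathit{split}(r)=B^1,\dots,B^m\to[H_1^1,\dots,H_m^m].$$
A rule set $\mathcal R$ *splits* if $\mathcal R\models\mathit{split}(r)$ for every $r\in\mathcal R^\vee$.

**Lemma 4.** *The rule $\mathit{split}(r)$ is a DDER equivalent to the disjunction of the projections of $r$. It entails $r$, and it is equivalent to $r$ if $r$ is a DDER.*

*Proof.* It is a DDER by construction. It fails iff there are matches $g_1,\dots,g_m$ of $B$ such that $g_i$ does not extend to $H_i$, that is, iff all projections fail. Each projection entails $r$.

Suppose $r$ is a DDER and such matches exist. Use $g_i$ on the components that share variables with $H_i$, and $g_1$ on components that share no variable with the head. The resulting match of $B$ extends to no disjunct, so $r$ fails. ∎

Let $\Pi$ be the set of projections of the rules in $\mathcal R^\vee$. A *cover* is a subset of $\Pi$ containing a projection of each disjunctive rule. For $S\subseteq\Pi$, define the Horn set $\mathcal R_S=\mathcal R^\exists\cup\mathcal R^\bot\cup S$. If $S$ is a cover, then $\mathcal R_S\models\mathcal R$. If $\mathcal R$ splits, Lemma 4 gives
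$$\mathcal R\equiv\bigvee_{S\text{ a cover}}\mathcal R_S.\tag{1}$$
The inclusion-minimal covers suffice in this disjunction.

**Lemma 5.** *The following are equivalent.*

1. *$\mathcal R$ splits.*
2. *$\mathcal R$ is equivalent to a rule set whose disjunctive rules are DDERs.*
3. *$\mathcal R$ is equivalent to a finite disjunction of Horn sets.*
4. *$M\times M\models\mathcal R$ for every model $M$ of $\mathcal R$.*

*Proof.* Lemma 4 gives 1⇒2 and 2⇒3. Closure of Horn sets under products gives 3⇒4. For 4⇒1, suppose a model $M$ violates the projections of some $r\in\mathcal R^\vee$ at matches $g_1,\dots,g_m$. Choose $j$ with $2^j\ge m$. Then $M^{2^j}$ is a model of $\mathcal R$, but it violates $r$ at $(g_1,\dots,g_m,g_m,\dots,g_m)$. This is a contradiction. ∎

**Theorem 6.** *If $\mathcal R$ does not split, then it is not a fus. Moreover, there is a fixed UCQ $Q$ for which deciding $\mathcal R,D\models Q$, given $D$, is coNP-hard.*

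*Proof.* By Lemma 5, there is a model $M$ such that $M\times M$ violates a rule $B\to[H_1,\dots,H_m]$ of $\mathcal R$ at some match $(g_1,g_2)$. Let $\mathbf X$ list the variables of $B$. Let $\varphi(\mathbf X)$ be the disjunction of the existentially quantified $H_i$ that fail at $g_1$, and let $\psi(\mathbf X)$ be the disjunction of the others. Then $\varphi$ fails at $g_1$, $\psi$ fails at $g_2$, and
$$\mathcal R\models\forall\mathbf X\,(B\to\varphi\vee\psi).$$

For $k\in\{2,3\}$, take a new predicate $e$ and let $Q_k$ be a UCQ equivalent to
$$\exists\mathbf X_1\dots\mathbf X_k\;\Big(e(\mathbf X_1,\dots,\mathbf X_k)\wedge\Big(\bigwedge_i\varphi(\mathbf X_i)\vee\bigwedge_i\psi(\mathbf X_i)\Big)\Big).$$
For a $k$-uniform hypergraph $G$, let $D_G$ contain a copy $B(\mathbf X_v)$ of $B$ for each vertex $v$, and one atom $e(\mathbf X_{v_1},\dots,\mathbf X_{v_k})$ for each edge $\{v_1,\dots,v_k\}$. We claim that $\mathcal R,D_G\models Q_k$ iff every 2-colouring of $G$ has a monochromatic edge.

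Given a match of $D_G$ in a model of $\mathcal R$, colour $v$ according to whether $\varphi(\mathbf X_v)$ holds. Where $\varphi$ fails, $\psi$ holds. So a monochromatic edge makes $Q_k$ true.

Conversely, interpret $e$ in $M$ by the tuples $(g_{i_1}(\mathbf X),\dots,g_{i_k}(\mathbf X))$ in which both indices 1 and 2 occur. This gives a model of $\mathcal R$ in which $Q_k$ fails. A colouring $\chi$ without monochromatic edges gives the match $\mathbf X_v\mapsto g_{\chi(v)}(\mathbf X)$ of $D_G$ in this model. The claim follows.

For $k=2$ and an odd cycle $G$, every witness must contain all $e$-atoms of $D_G$. By Lemma 1, $Q_2$ is not rewritable. The query $Q_3$ is coNP-hard because 2-colourability of 3-uniform hypergraphs is NP-complete [15]. ∎

Call an arbitrary rule set *connected sticky* if $\mathcal R^\exists\cup\Pi$ is connected sticky. Its constraints are unrestricted.

**Theorem 7.** *Suppose that $\mathcal R_S$ is a fus for every minimal cover $S$. Then $\mathcal R$ is a fus iff it splits. The hypothesis holds for every connected sticky set.*

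*Proof.* Necessity is Theorem 6. Sufficiency follows from (1) and Lemma 2(b). For a connected sticky set, each $\mathcal R_S$ is a *fus* by Theorem 3 and Lemma 2(a). ∎

Projections of *cdr* and *clr* rules are *cdr* and *clr*, respectively. A set whose disjunctive rules are DDERs splits by Lemma 4. Thus Theorem 7 contains [1, Theorem 12].

**Example 2.** The rules $a(X)\to[b(X),c(X)]$ and $a(X),b(Y)\to b(X)$ are both *cdr* and *clr*. The first is not a DDER, and alone it does not split. Together they split: a model satisfies $a(X)\to b(X)$ if $b$ is nonempty, and $a(X)\to c(X)$ otherwise. So the pair is a *fus*.

### 3.3 Characterizing the Rewritable Rule Sets

By Theorem 6, every *fus* has the decomposition (1). However, the members of that decomposition need not be rewritable.

**Example 3.** Let $p$ be nullary, and let $\mathcal R$ consist of
$$p,s(X),e(X,Y)\to t(Y)\qquad\text{and}\qquad t(X)\to[s(X),p].$$
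If $S$ contains $t(X)\to s(X)$, then $\mathcal R_S$ propagates $s$ along $e$-paths whenever $p$ holds, so it is not a *fus*. Such a cover is needed in (1), because of the model $\{s(c),t(c)\}$. Nevertheless $\mathcal R$ is a *fus*, being equivalent to the disjunction of the nonrecursive Horn sets
$$\{\top\to p;\;\; s(X),e(X,Y)\to t(Y)\}\qquad\text{and}\qquad\{p\to\bot;\;\; t(X)\to s(X)\}.$$

We therefore need a finer decomposition. Call $\mathcal R$ *settled* if it contains $\top\to B$ for the body $B$ of each of its disjunctive rules. For $A\subseteq\mathcal R^\vee$, obtain $\mathcal R\langle A\rangle$ by adding $\top\to B$ for each rule $B\to H$ in $A$, and replacing each other disjunctive rule $B\to H$ by $B\to\bot$.

Each $\mathcal R\langle A\rangle$ is settled, and it splits if $\mathcal R$ does. It is equivalent to an extension of $\mathcal R$ as in Lemma 2(a), and $\mathcal R\equiv\bigvee_A\mathcal R\langle A\rangle$. Hence
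$$\mathcal R\text{ is a }\mathit{fus}\quad\text{iff}\quad\text{every }\mathcal R\langle A\rangle\text{ is a }\mathit{fus}.\tag{2}$$

**Definition 3 (Types).** The *type* of a structure is the set of projections in $\Pi$ that it satisfies. A *minimal type of $D$* is an inclusion-minimal type among the models of $\mathcal R,D$. For $S\subseteq\Pi$, obtain $\mathcal R[S]$ from $\mathcal R$ by adding, for each $p=(B\to H)$ in $\Pi\setminus S$, the rules
$$\top\to B,w_p(\mathbf X)\qquad\text{and}\qquad w_p(\mathbf X),H\to\bot.$$
Here $\mathbf X$ lists the variables of $B$, and $w_p$ is a new *auxiliary* predicate.

These two rules force $p$ to fail. Conversely, if $p$ fails, we can satisfy them by letting $w_p$ hold of one violating match. So, apart from the auxiliary predicates, the models of $\mathcal R[S]$ are the models of $\mathcal R$ whose type is contained in $S$. For $D$ without auxiliary predicates, the minimal types of $D$ are thus the minimal $S$ for which $\mathcal R[S],D$ is consistent. If $\mathcal R$ is a *fus*, so is $\mathcal R[S]$, by Lemma 2(a).

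**Lemma 8.** *Let $\mathcal R$ be a settled set that splits. Let $D$ and $Q$ have no auxiliary predicates, and let $S$ be a minimal type of $D$. Then $S$ is a cover, $\mathcal R[S],D\models\mathcal R_S$, and*
$$\mathcal R[S],D\models Q\quad\text{iff}\quad\mathcal R_S,D\models Q.$$

*Proof.* Since $\mathcal R$ splits, the type of each of its models is a cover. By minimality, every model of $\mathcal R[S],D$ has type exactly $S$, and so satisfies $\mathcal R_S$. This also proves the implication from right to left.

For the other implication, let $M$ be a model of $\mathcal R_S,D$ in which $Q$ fails. Let $M'$ be a model of $\mathcal R,D$ of type $S$. The product $M\times M'$ satisfies $\mathcal R_S$ and $D$, hence also $\mathcal R$, and $Q$ fails in it.

Take $B\to H$ in $\Pi\setminus S$. It fails in $M'$ at some match $g'$. As $\mathcal R$ is settled, $B$ has a match $g$ in $M$. The projection then fails in the product at $(g,g')$. So the product expands to a model of $\mathcal R[S],D$ in which $Q$ fails. ∎

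**Theorem 9.** *A rule set $\mathcal R$ is a fus iff it is logically equivalent to a finite disjunction $\mathcal T_1\vee\dots\vee\mathcal T_n$ of Horn sets such that each $\mathcal T_i^\exists$ is a fus. The $\mathcal T_i$ can be chosen over the predicates and constants of $\mathcal R$, and without constraints if $\mathcal R$ has none.*

*Proof.* Sufficiency follows from Lemma 2. For necessity, let $\mathcal R$ be a *fus* with vocabulary $\Sigma$. It splits by Theorem 6. Steps 1 and 2 express $\mathcal R$ as a finite disjunction of Horn sets over $\Sigma$, each of which is a *fus* when its constraints are included. In these two steps we may assume that $\mathcal R$ is settled, by treating each $\mathcal R\langle A\rangle$ separately.

*Step 1: the decomposition.* For each $S\subseteq\Pi$, the query $\bot$ has witnesses of size at most some $N_S$ with respect to $\mathcal R[S]$. Let $K_S$ be the disjunction of the CQs over $\Sigma$ with at most $N_S$ atoms that are inconsistent with $\mathcal R[S]$. As in Lemma 1, for $D$ without auxiliary predicates,
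$$D\models K_S\quad\text{iff}\quad\mathcal R[S],D\text{ is inconsistent}.\tag{3}$$

Call $(S,F)$ *admissible* if $F$ is a conjunction of one CQ from $K_{S'}$ for each $S'\subsetneq S$, and $F\not\models K_S$. There are finitely many admissible pairs. For each of them, put
$$\mathcal T_{S,F}=\mathcal R_S\cup\{\top\to F\}\cup\{q\to\bot: q\in K_S\}.$$
By (3), $S$ is a minimal type of $F$. Hence it is a cover, and $\mathcal T_{S,F}\models\mathcal R$.

Conversely, let $M\models\mathcal R$ have type $S_0$. It expands to a model of $\mathcal R[S_0]$, so $M\not\models K_{S_0}$. Choose a minimal $S\subseteq S_0$ with $M\not\models K_S$. For each $S'\subsetneq S$, choose a CQ of $K_{S'}$ true in $M$, and let $F$ be their conjunction. Then $(S,F)$ is admissible and $M\models\mathcal T_{S,F}$. Thus $\mathcal R$ is equivalent to the disjunction of the sets $\mathcal T_{S,F}$.

*Step 2: each $\mathcal T_{S,F}$ is a fus.* Fix $Q$ and name the auxiliary predicates so that they do not occur in it. They do not occur in $\mathcal T_{S,F}$ either, so it suffices to consider facts $D$ without them. We show that
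$$\mathcal T_{S,F},D\models Q\quad\text{iff}\quad\mathcal R[S],F,D\models Q.\tag{4}$$

Every model of $\mathcal R[S],F$ satisfies $\mathcal R_S$ by Lemma 8, and falsifies $K_S$ by definition. It is therefore a model of $\mathcal T_{S,F}$. This gives the implication from left to right.

Now suppose that $Q$ fails in a model of $\mathcal T_{S,F},D$. Then $F,D\not\models K_S$, so $\mathcal R[S],F,D$ is consistent by (3). For $S'\subsetneq S$, already $\mathcal R[S'],F$ is inconsistent. Hence $S$ is a minimal type of $F,D$. Since $\mathcal R_S,F,D\not\models Q$, Lemma 8 gives $\mathcal R[S],F,D\not\models Q$. This proves (4).

The right side of (4) has bounded witnesses by Lemma 2(a). Hence so does the left side.

*Step 3: making the existential parts rewritable.* Return to the original $\mathcal R$, and let $\mathcal T$ be one of the Horn *fus* just obtained. Let $\mathcal F$ consist of the following rules over $\Sigma$, up to renaming:

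- $\top\to a(Y,\dots,Y)$, for each predicate $a$;
- all rules $A_1,\dots,A_j\to a(\mathbf t)$ with $j\ge0$, where $\mathbf t$ consists of constants and one occurrence each of $X_1,\dots,X_j$, the atom $A_i$ contains $X_i$, and all arguments in the body are distinct variables.

In a model of $\mathcal F$, consider the elements that occur in a $\Sigma$-relation or interpret a constant of $\Sigma$. Every predicate of $\Sigma$ holds of all tuples of these elements, and such elements exist unless all predicates are nullary. Thus $\mathcal F$ entails every rule over $\Sigma$ that is not a constraint. No variable is repeated in a body of $\mathcal F$, so $\mathcal F$ is a *fus* by Theorem 3. Renaming variables apart, put
$$\mathcal T'=\mathcal T^\exists\cup\{q,B\to H:\ (q\to\bot)\in\mathcal T,\ (B\to H)\in\mathcal F\}.$$
Then $\mathcal T'\equiv\mathcal T\vee\mathcal F$. By Lemma 2(b), $\mathcal T'$ is a *fus* of existential rules.

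In general, replace $\mathcal T$ by the equivalent set $\mathcal T'\cup\mathcal T^\bot$. If $\mathcal R$ has no constraints, then $\mathcal F\models\mathcal R$, and we can replace $\mathcal T$ by $\mathcal T'$ alone. ∎

## 4 Deciding Rewritability

A rule is *frontier-guarded* if its frontier is empty or contained in one body atom. It is *linear* if its body is a single atom. We use three published results.

- **(A)** Satisfiability of frontier-guarded rule sets, including disjunctive rules and constraints, is in 2ExpTime. Such rules are expressible in guarded negation first-order logic, which has this bound [14].
- **(B)** Given constant-free frontier-guarded existential rules, a constant-free CQ and a set of data predicates, it is decidable in 2ExpTime whether the query is first-order rewritable on databases over those predicates [12]. By Rossman's theorem [16], this is equivalent to UCQ-rewritability, and hence to having bounded witnesses on those databases.
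- **(C)** CQ entailment under disjunctive inclusion dependencies is 2ExpTime-hard [13]. These are constant-free linear rules without constraints.

### 4.1 Finitely Many Test Queries

Let $\ell\ge1$ bound the number of atoms in the bodies of $\mathcal R$, and let $\omega$ bound the arities of its predicates. A *test* is a CQ of the form $\mathit{mark}(\mathbf X),P$. Here $\mathbf X$ lists at most $\omega$ distinct variables, $\mathit{mark}$ is a new predicate, and $P$ has at most $\ell$ constant-free atoms with predicates from $\mathcal R$.

**Lemma 10.** *Let $\mathcal R$ be a settled, constant-free, frontier-guarded set that splits. Then $\mathcal R$ is a fus iff every test is rewritable with respect to every $\mathcal R[S]$.*

*Proof.* Necessity follows from Lemma 2(a). For sufficiency, let $N$ be a common witness bound for all tests and all $S$. Suppose $\mathcal R,D\models Q$. We may assume that $D$ is ground, and that neither $D$ nor $Q$ uses $\mathit{mark}$ or an auxiliary predicate.

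If $\mathcal R[S],D$ is inconsistent, it entails every test. A witness for a test is then itself inconsistent with $\mathcal R[S]$, since $\mathit{mark}$ can be interpreted as empty. Let $D_1$ be the union of one such witness of size at most $N$ for each of these $S$. Every set between $D_1$ and $D$ has the same minimal types as $D$.

Fix a minimal type $S$ of $D$ and put $\mathcal T=\mathcal R_S$. Then $\mathcal T,D$ is consistent and entails $Q$. Call a CQ *local* if it is entailed by $\mathcal T,D$, has at most $\ell$ atoms with predicates from $\mathcal R$, and has at most $\omega$ constants, all from $D$.

*Each local CQ follows from $\mathcal T$ and a bounded part of $D$.* Write it as $P(\mathbf c)$, where $\mathbf c$ lists its constants. By Lemma 8, $\mathcal R[S],D,\mathit{mark}(\mathbf c)$ entails the test $\mathit{mark}(\mathbf X),P(\mathbf X)$. This remains true with $D$ replaced by $D_1\cup D'$, for some $D'\subseteq D$ of size at most $N$. The type $S$ is minimal for $D_1\cup D'\cup\{\mathit{mark}(\mathbf c)\}$, so Lemma 8 lets us replace $\mathcal R[S]$ by $\mathcal T$. Interpreting $\mathit{mark}$ as a singleton gives $\mathcal T,D_1\cup D'\models P(\mathbf c)$.

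*$Q$ follows from $\mathcal T$ and boundedly many local CQs and atoms of $D$.* We use a gluing argument familiar from guarded logics (compare the forest models in [7]). For each set $\alpha$ of at most $\omega$ constants of $D$, let $F_\alpha$ be the conjunction of the local CQs with constants in $\alpha$, one from each renaming class. Its size is bounded. Let $C_\alpha$ be its chase, with disjoint variables for different $\alpha$, and put $U=D\cup\bigcup_\alpha C_\alpha$. The set $U$ maps into the chase of $D$, so it satisfies $\mathcal T^\bot$.

Let $g$ match the body of an existential rule $B\to H$ of $\mathcal T$ in $U$. Atoms of $D$ with predicates from $\mathcal R$ are local, so $g(B)\subseteq\bigcup_\alpha C_\alpha$. Choose $\alpha$ such that $C_\alpha$ contains the image of an atom guarding the frontier. If the frontier is empty, take $\alpha=\emptyset$. Let $B'$ consist of the atoms of $B$ not mapped into $C_\alpha$. Every variable shared by $B'$ and $B\setminus B'$ is mapped into $\alpha$.

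In $B'$, replace each variable mapped into $\alpha$ by its image. The resulting CQ holds in $U$, hence in the chase of $D$. So it is local and has a match in $C_\alpha$. Combining this match with $g$ on $B\setminus B'$ gives a match of $B$ in $C_\alpha$ that agrees with $g$ on the frontier. This match extends to $H$ in $C_\alpha$.

Thus $U\models\mathcal T,D$, and so $U\models Q$. A match of $Q$ uses boundedly many atoms of $D$ and sets $C_\alpha$. Each $C_\alpha$ maps into every model of $\mathcal T,F_\alpha$, which proves the assertion.

The two assertions give a bounded $D_S\subseteq D$ with $\mathcal R_S,D_S\models Q$. Let $D_0$ be the union of $D_1$ and the sets $D_S$ for all minimal types $S$ of $D$. The type of any model of $\mathcal R,D_0$ contains such an $S$. The model then satisfies $\mathcal R_S$ and $D_S$, and hence $Q$. So $D_0$ is a bounded witness. ∎

**Lemma 11.** *For constant-free frontier-guarded sets $\mathcal R$ that split, rewritability of $\bot$ is decidable in 2ExpTime.*

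*Proof.* By (1), $D$ is inconsistent with $\mathcal R$ iff it is inconsistent with $\mathcal R_S$ for every cover $S$. We simulate all covers by one existential rule set of polynomial size.

Let $\Pi=\{p_1,\dots,p_n\}$, and add nullary predicates $\mathit{on}$ and $\mathit{fail}$. For each predicate $a$ and $0\le j\le n$, introduce $a_j$ with $2+j$ additional arguments. Write $\mathbf Z=(Z_0,Z_1)$ and $\mathbf V_j=(V_1,\dots,V_j)$. Take the following rules.

1. For $a\ne\mathit{fail}$ and $j<n$, the rule $a_j(\mathbf X,\mathbf Z,\mathbf V_j)\to a_{j+1}(\mathbf X,\mathbf Z,\mathbf V_j,Z_0),\,a_{j+1}(\mathbf X,\mathbf Z,\mathbf V_j,Z_1)$.
2. A copy of each rule of $\mathcal R^\exists\cup\mathcal R^\bot$ and of each $p_j$. To form it, add $\mathit{on}$ to the body, replace $\bot$ by $\mathit{fail}$, and replace every atom $a(\mathbf t)$ by $a_n(\mathbf t,\mathbf Z,\mathbf V_n)$. In the copy of $p_j$, substitute $Z_1$ for $V_j$.
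3. For each $r\in\mathcal R^\vee$, the rule $\mathit{on}_n(\mathbf Z,\mathbf V_n)\to\mathit{fail}_n(\mathbf Z,\mathbf V_n)$, with $Z_0$ substituted for $V_j$ whenever $p_j$ is a projection of $r$.
4. For $j<n$, the rule $\mathit{fail}_{j+1}(\mathbf Z,\mathbf V_j,Z_0),\,\mathit{fail}_{j+1}(\mathbf Z,\mathbf V_j,Z_1)\to\mathit{fail}_j(\mathbf Z,\mathbf V_j)$.
5. The rule $\mathit{on}_0(Z,Z)\to\mathit{fail}_0(Z,Z)$.

These rules are constant-free and frontier-guarded. The query is $\mathit{fail}_0(\mathbf Z)$, and the data predicates are the $a_0$ with $a\neq\mathit{fail}$.

For a database $E$, let $E_{c,d}=\{a(\mathbf t): a_0(\mathbf t,c,d)\in E,\ a\ne\mathit{on}\}$. No rule mixes different values of $\mathbf Z$, and no failure atom with value $(c,d)$ is derived unless $\mathit{on}_0(c,d)\in E$. Suppose this atom is present and $c\ne d$. A tuple $\mathbf v\in\{c,d\}^n$ encodes $S=\{p_j:v_j=d\}$. Rules 1–3 derive $\mathit{fail}_n(c,d,\mathbf v)$ iff $S$ is not a cover or $\mathcal R_S,E_{c,d}$ is inconsistent. The rules in item 4 take the conjunction over all $\mathbf v$.

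Hence the query is entailed iff $E$ contains some $\mathit{on}_0(c,d)$ such that $c=d$ or $\mathcal R,E_{c,d}$ is inconsistent. So it has bounded witnesses iff $\bot$ has bounded witnesses with respect to $\mathcal R$. Now apply (B). ∎

### 4.2 Complexity

**Theorem 12.** *Deciding whether a constant-free frontier-guarded rule set is a fus is 2ExpTime-complete. Hardness holds already for linear rules.*

*Proof.* For the upper bound, first check that $\mathcal R$ splits, and reject otherwise (Theorem 6). We have $\mathcal R\models\mathit{split}(r)$ iff $\mathcal R[S]$ is unsatisfiable, where $S$ is $\Pi$ without the projections of $r$. So (A) applies.

By (2) and Lemma 10, it remains to check every test $t$ against every $\mathcal R\langle A\rangle[S]$. Such a check asks whether $\bot$ is rewritable with respect to $\mathcal R\langle A\rangle[S]\cup\{t\to\bot\}$. This set splits, so Lemma 11 applies. There are exponentially many checks, each on an input of polynomial size.

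For the lower bound, consider an entailment problem $\mathcal P,D\models Q$. Here $\mathcal P$ is constant-free and has no constraints, and $Q=[q_1,\dots,q_k]$ with $k\ge1$. We may assume that $D$ and $Q$ are constant-free: label each constant with a new unary predicate in $D$ and in each CQ where it occurs, and then replace constants by variables.

Add to $\mathcal P$ the rule $a(X)\to[b(X),c(X)]$, with new predicates. Obtain $\mathcal R$ by replacing each rule $B\to[H_1,\dots,H_m]$ of the enlarged set by
$$B\to[(H_1,D),\dots,(H_m,D),q_1,\dots,q_k],$$
where the variables of $D$ and of the $q_i$ are new existential variables. We claim that $\mathcal R$ is a *fus* iff $\mathcal P,D\models Q$.

Suppose $\mathcal P,D\models Q$. A model of $\mathcal R$ in which some body has a match and $Q$ fails would satisfy $\mathcal P$ and $D$, which is impossible. So $\mathcal R$ is equivalent to the set of rules $B\to[q_1,\dots,q_k]$. Their frontiers are empty, so this set is connected sticky and splits. It is a *fus* by Theorem 7.

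Otherwise, take a model of $\mathcal P,D$ in which $Q$ fails. As there is no equality, we can duplicate an element and assume that there are distinct elements $u,v$. Interpret $a$, $b$ and $c$ as $\{u,v\}$, $\{u\}$ and $\{v\}$. This is a model of $\mathcal R$ that violates every projection of the rule with body $a(X)$. By Theorem 6, $\mathcal R$ is not a *fus*.

The reduction is polynomial and preserves linearity, so (C) gives the lower bound. ∎

**Theorem 13.** *The fus property is semi-decidable for connected sticky rule sets. It is undecidable already for sets of rules, with disjunction allowed, that are both cdr and clr.*

*Proof.* By Theorem 7, the property amounts to finitely many first-order entailments, so it is semi-decidable.

The reduction in Theorem 12 preserves *cdr* and *clr*, since the added rule has both properties and the added head atoms contain no body variables. Given tiles $t_1,\dots,t_m$, let $D=\{n(X)\}$ and let $\mathcal P$ consist of the rules
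$$\begin{aligned}
n(X)&\to s(X,Y),n(Y),\\
n(X),n(Y)&\to\mathit{col}(Z,X),\mathit{row}(Z,Y),\mathit{cell}(Z),\\
\mathit{cell}(Z)&\to[t_1(Z),\dots,t_m(Z)].
\end{aligned}$$
They are *cdr* and *clr*. For each horizontally incompatible pair $(t_i,t_j)$, let $Q$ contain the CQ
$$s(X,X'),\mathit{col}(Z,X),\mathit{row}(Z,Y),t_i(Z),\mathit{col}(Z',X'),\mathit{row}(Z',Y),t_j(Z').$$
For each vertically incompatible pair, include the same CQ with $\mathit{col}$ and $\mathit{row}$ exchanged. We may assume that some pair is incompatible.

A tiling of $\mathbb N^2$ gives a model of $\mathcal P,D$ on $\mathbb N\cup\mathbb N^2$ in which $Q$ fails. Conversely, in any model of $\mathcal P,D$ where $Q$ fails, choose an infinite $s$-walk $x_0,x_1,\dots$ within $n$. Choosing a cell and a tile for each pair $(x_i,x_j)$ gives a tiling. The tiling problem is undecidable [17], and hence so is the *fus* property of the resulting sets. ∎

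## 5 Discussion

The necessity results rely on two features of the definition of a *fus*, and neither can be dropped.

First, queries may use predicates outside the rules. Over a fixed unary vocabulary with finitely many constants, there are only finitely many CQs up to equivalence. Every UCQ with unary predicates is therefore rewritable with respect to $a(X)\to[b(X),c(X)]$, although this rule does not split.

Second, the definition quantifies over UCQs. Adapting [7, Example 1], consider $a(X)\to[b(X),c(X),p]$ with $p$ nullary. This rule does not split, yet every CQ is its own rewriting. Indeed, a CQ entailed by the rule and $D$ maps into the model $D\cup\{p\}$. If $p\notin D$, the CQ cannot contain $p$, because making $b$ true everywhere also gives a model.

Theorem 13 explains why the criterion in Theorem 7 is an entailment condition. Even among *cdr* and *clr* rules, no decidable relaxation of disconnected disjunction describes exactly the rewritable sets.

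## 6 Conclusion

Disconnected disjunction was introduced as a sufficient condition for two rule classes. We have shown that every *fus* has this form up to logical equivalence, and that every *fus* is a finite disjunction of rewritable Horn sets. For connected sticky rules, splitting alone determines rewritability. For constant-free frontier-guarded rules, the *fus* property is 2ExpTime-complete. We have not studied the size of the smallest decomposition or its use in an implementation.
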